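# On the Context-wise Minimax Regret for Linear Bandits with a Known Distribution over Finitely Many Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the regret of a contextual linear bandit can be divided among its contexts. Contexts are drawn i.i.d. from a known distribution $g$ on a finite set, and features have dimension $d$. Context $x$ has $K_x$ arms, where $2\le K_x\le 2^d$, and appears $n_x=Tg(x)$ times on average in $T$ rounds. For $0\le v\le K_x$, put
$$f_x(v)=\min\Big\{n_x,\ \sqrt{n_x\,v\ln\tfrac{eK_x}{\max\{1,v\}}}\Big\}.$$
For every fractional allocation with $\sum_x v_x\le d$, we construct a feature mapping and a random, time-invariant loss vector for which every algorithm has expected regret $\Omega(f_x(v_x))$ in all contexts at once. Conversely, we give an algorithm whose regret in each context is $O(f_x(v_x))$ for some such allocation, even under adversarial losses. The minimax regret, in the worst case over feature mappings, is therefore $\Theta(\max_v\sum_x f_x(v_x))$ for every $g$ and every $T$. For some distributions, this improves the guarantee of Ito [2024] by a factor of order $\sqrt d$, however its parameters are tuned.

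## 1 Introduction

This paper concerns contextual linear bandits with i.i.d. contexts and possibly adversarial losses [Neu and Olkhovskaya, 2020, Liu et al., 2023, Ito, 2024, van Erven et al., 2025]. Throughout, the context space is finite and its distribution $g$ is known.

For $S$ contexts with $K$ arms each, Ito [2024] proved a regret bound of $O(\sqrt{dT\log_+(K\min\{1,S/d\})})$, where $\log_+u=\max\{1,\ln u\}$. The bound requires $T$ to be large relative to an exploration parameter, which can be as large as $d/\min_x g(x)$. He also proved a matching lower bound for one context distribution when $K\le 2^d\le K^S$. He left open the other parameter ranges and the relaxation of his assumption on the distribution. His algorithm tunes a learning rate for each context according to $g(x)$, so its guarantee improves when $g$ is far from uniform. This raises the question of how much can be gained from a given $g$.

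We answer this question up to universal constants when no context has more than $2^d$ arms. The answer describes the whole vector of regrets $R_T(x)$ incurred in the individual contexts. Define
$$h_K(v)=\begin{cases}v\ln\frac{eK}{\max\{1,v\}}&0\le v\le K,\\ K&v>K,\end{cases}\qquad f_x(v)=\min\left\{n_x,\sqrt{n_xh_{K_x}(v)}\right\},\tag{1}$$
and call $v\in[0,\infty)^{\mathcal X}$ an *allocation* if $\sum_xv_x\le d$. Theorem 1 shows that, for every allocation, an expected regret of order $f_x(v_x)$ can be forced in all contexts simultaneously. Theorem 2 shows that nothing more can be forced. The contexts thus share a budget of $d$ dimensions, and a context may hold an arbitrarily small fraction of one dimension.

Table 1 lists some consequences. When all contexts have $K$ arms, $d\le K\le 2^d$ and $T\ge d\ln^2(eK)$, the term $\ln S$ is replaced by a truncated Shannon entropy of $g$. When $K$ is small, the gain can be polynomial in $d$, and this already happens for power-law distributions (Section 3.3).

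**Table 1:** Regret bounds in the worst case over feature mappings. Lower bounds assume at most $2^d$ arms per context. Rows that mention $K$ assume $K_x=K$ for all $x$.

| Reference | Bound | Distribution | Parameter |
|---|---|---|---|
| [Ito, 2024] | $O\big(\sqrt{dT\log_+(K\min\{1,S/d\})}\big)$ | every $g$ | large $T$ |
| [Ito, 2024] | $\Omega\big(\sqrt{dT\log_+(K\min\{1,S/d\})}\big)$ | worst $g$ | $2^d\le K^S$, large $T$ |
| Corollary 1 | $\Theta\big(\max_v\sum_xf_x(v_x)\big)$ | every $g$ | every $T$ |
| Corollary 2 | $\Theta\big(\min\{T,\sqrt{TS\,h_K(d/S)}\}\big)$ | worst $g$ | every $S$ and $T$ |
| Corollary 2 | $\Theta\Big(\sqrt{dT\big(\ln\frac{eK}{d}+\mathbf E\ln\min\{d,\frac1{g(X)}\}\big)}\Big)$ | every $g$ | $K\ge d$, $T\ge d\ln^2(eK)$ |

Several related results concern different models. The lower bounds of Li et al. [2019] and Jin [2026] use action sets that are not i.i.d. Bacchiocchi et al. [2026] prove an $\Omega(\sqrt{dT\ln K})$ bound for $m$-sets, but for the realized regret against an adaptive adversary, which can exceed the pseudo-regret studied here. Shahverdikondori et al. [2026] study how the simple regret depends on the distribution of finitely many subpopulations. We are not aware of an earlier context-wise characterization for linear bandits.

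As in Ito [2024, Theorem 4], our lower bound places independent problems in orthogonal subspaces. Giving each context its own subspace cannot realize fractional allocations. We therefore let groups of contexts share a subspace and rescale their features, so that each context spends a prescribed part of a common information budget. Within a subspace, the arms are graphs of low-degree polynomials, a construction due to Nisan and Wigderson [1994] and DeVore [2007]. We take products of these sets in the manner of multi-task lower bounds [Audibert et al., 2014].

Our upper bound runs follow-the-regularized-leader (FTRL) in each context with a shared loss estimator. It uses the observation of Ito [2024, Lemma 7] that the weighted leverage scores are at most one and sum to $d$. We replace his Tsallis entropy with the Bose–Einstein entropy, whose parameter each context tunes by a doubling trick on the leverage it has consumed. We also replace forced exploration with clipping and a leverage bonus. Bonuses of this kind appear in Bartlett et al. [2008], Zimmert and Lattimore [2022] and Liu et al. [2023].

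**Notation** We write $[n]=\{1,\dots,n\}$ and $\mathcal P(K)$ for the probability simplex on $[K]$. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide universal constants. The slope of $h_K$ is $\ln(eK)$ on $(0,1)$, $\ln(K/v)$ on $(1,K)$, and zero afterwards. Hence $h_K$ and $f_x$ are concave, nondecreasing and zero at zero. In particular, $h_K(cv)\le c\,h_K(v)$ and $f_x(cv)\le cf_x(v)$ for $c\ge1$.

## 2 Context-wise lower bound

### 2.1 Problem setting

The player knows the horizon $T\ge1$, a finite set $\mathcal X$ of $S$ contexts, and a distribution $g$ with $g(x)>0$. The player also knows the numbers of arms $K_x\ge2$ and the features $\phi(x,i)\in\mathbb R^d$, $i\in[K_x]$.

In round $t$, the environment selects $\theta_t\in\mathbb R^d$, possibly depending on the past, such that $|\langle\theta_t,\phi(x,i)\rangle|\le1$ for all $(x,i)$. A context $X_t\sim g$ is drawn independently of $\theta_t$ and the past. After seeing it, the player selects $I_t\in[K_{X_t}]$ and observes a loss $\ell_t\in[-1,1]$ with conditional mean $\langle\theta_t,\phi(X_t,I_t)\rangle$. The *regret in context $x$* is
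$$R_T(x)=\max_{i\in[K_x]}\mathbf E\left[\sum_{t=1}^T\mathbf 1[X_t=x]\,\langle\theta_t,\phi(x,I_t)-\phi(x,i)\rangle\right].$$
The sum $R_T=\sum_xR_T(x)$ is the regret against the best policy, as defined by Ito [2024].

### 2.2 Construction of problem instance

In this section, $\theta_t=\theta$ does not depend on $t$, and the losses are $\pm1$-valued with means in $[-1/2,1/2]$. For two such distributions with means $\mu$ and $\mu'$, comparison with the $\chi^2$-divergence gives
$$D_{\rm KL}\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2.\tag{2}$$

A *code* in $\mathbb R^m$ is a finite set $\mathcal C\subset\mathbb R^m$ together with a random vector $\vartheta\in\mathbb R^m$ such that $|\langle\vartheta,a\rangle|\le1$ for all $a\in\mathcal C$.

A *block* built on this code is a set $B$ of contexts, each with at least $|\mathcal C|$ arms and with a scale $\varepsilon_x\in[0,1/2]$. We reserve $m$ coordinates of $\mathbb R^d$ for the block and set $\theta$ equal to $\vartheta$ on them. The arms of each $x\in B$ are labeled by elements of $\mathcal C$, with every label used at least once. An arm with label $a$ has feature $\varepsilon_xa$ on the reserved coordinates and zero elsewhere. Features of contexts outside $B$ vanish on the reserved coordinates, so their loss distributions do not depend on $\vartheta$.

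When $X_t\in B$, let $A_t\in\mathcal C$ be the label of the chosen arm. We say that the code *withstands* $W$ if the following holds for every block with $\sum_{x\in B}n_x\varepsilon_x^2\le W$, every fixed value of the other coordinates of $\theta$, and every algorithm:
$$\mathbf E\Big[\langle\vartheta,A_t\rangle-\min_{a\in\mathcal C}\langle\vartheta,a\rangle\ \Big|\ X_t=x\Big]\ge\frac14\qquad\text{for all }t\in[T],\ x\in B.\tag{3}$$

To verify (3), we fix $t$ and $x$ and consider the *transcript* $((X_s,I_s,\ell_s)_{s<t},I_t)$ given $X_t=x$. This conditioning does not change the law of the first $t-1$ rounds.

### 2.3 Lower bound for a single block

**Lemma 1.** *The code $\mathcal C=\{-1,1\}\subset\mathbb R$, with $\vartheta$ uniform on $\{-1,1\}$, withstands $1/16$.*

*Proof.* By (2) and the chain rule, the KL divergence between the transcripts under the two signs is at most $8\sum_{x\in B}n_x\varepsilon_x^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The player therefore chooses the worse label with probability at least $1/4$, and this label has gap $2$. □

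The next code supplies the dependence on the dimension and on the number of arms.

**Lemma 2.** *Let $q\ge8$ be a power of two, and let $r\ge1$ and $M$ be integers with $32q^2\le M\le q^4$. Put $\kappa=\ln\frac{M}{2q^2}$. There is a code of size $M^r$ in $\mathbb R^{rq^2}$ that withstands $W=r^2q^2\kappa/80$.*

*Proof.* Let $\mathcal Q$ be a set of $M$ polynomials of degree at most three over $\mathbb F_q$. For $j\in\mathcal Q$, let $\chi_j\in\{0,1\}^{q^2}$ be the indicator of the graph of $j$, and put $\rho(j,j')=\langle\chi_j,\chi_{j'}\rangle/q$. Then $\rho(j,j)=1$, and $0\le\rho(j,j')\le3/q$ for $j\ne j'$. Define
$$\mathcal C=\Big\{\tfrac1{rq}(\chi_{j_1},\dots,\chi_{j_r}):j_1,\dots,j_r\in\mathcal Q\Big\},\qquad\vartheta=-(\chi_{J_1},\dots,\chi_{J_r}),$$
where $J_1,\dots,J_r$ are independent and uniform on $\mathcal Q$. The label $(j_1,\dots,j_r)$ has gap
$$\frac1r\sum_{k=1}^r\big(1-\rho(j_k,J_k)\big)\ge\frac5{8r}\sum_{k=1}^r\mathbf 1[j_k\ne J_k].$$
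It thus suffices to show that each component of $A_t$ is correct with probability at most $1/2$.

Fix $k$ and condition on $(J_{k'})_{k'\ne k}$. When $X_s\in B$, let $U_s$ be the $k$-th polynomial of $A_s$. Let $P_j$ be the law of the transcript when $J_k=j$. Let $P_\varnothing$ be its law when the $k$-th part of $\vartheta$ is replaced by zero. Define
$$N_s(j)=\sum_{u\le s}\mathbf 1[X_u\in B,\ U_u=j]\,\varepsilon_{X_u}^2,\qquad E_j=\{N_{t-1}(j)>W/q^2\}\cup\{U_t=j\}.$$
The expectation of $\sum_jN_{t-1}(j)$ is at most $W$, so Markov's inequality gives
$$\bar p_\varnothing:=\frac1M\sum_jP_\varnothing(E_j)\le\frac{q^2+1}M\le e^{-\kappa}.\tag{4}$$

We next introduce an auxiliary law $\tilde P_j$. Under it, $\ell_s$ is drawn as under $P_j$ if $N_s(j)\le W/q^2$, and as under $P_\varnothing$ otherwise. This is well defined because $N_s(j)$ is determined before $\ell_s$ is drawn. (The adversary of Bacchiocchi et al. [2026] uses a similar switch. Here it occurs only in the analysis.) Every transcript outside $E_j$ has the same probability under $\tilde P_j$ and $P_j$. Hence
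$$\tilde P_j(E_j)=P_j(E_j)\ge P_j(U_t=j).$$

In a round with $X_s\in B$ and $N_s(j)\le W/q^2$, the mean losses under $\tilde P_j$ and $P_\varnothing$ differ by $\varepsilon_{X_s}\rho(U_s,j)/r$. In all other rounds they agree. Among the former rounds, those with $U_s=j$ have total weight $\sum_s\varepsilon_{X_s}^2\le W/q^2$. The rest have $\rho\le3/q$ and expected total weight at most $W$. By (2) and the chain rule,
$$D_{\rm KL}(\tilde P_j\,\|\,P_\varnothing)\le\frac2{r^2}\left(\frac W{q^2}+\frac{9W}{q^2}\right)=\frac\kappa4.$$

We finish with the usual Fano argument. Put $\bar p=\frac1M\sum_j\tilde P_j(E_j)$. By data processing and joint convexity, the binary KL divergence of $\bar p$ from $\bar p_\varnothing$ is at most $\kappa/4$. It is also at least $\bar p\ln(1/\bar p_\varnothing)-\ln2$. From (4) and $\kappa\ge\ln16$, we obtain $\bar p\le1/4+(\ln2)/\kappa\le1/2$. □

A suitable choice of $(q,r,M)$, given in Appendix B, yields the following.

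**Lemma 3.** *Let $m\ge1$ and $2\le K\le2^{8m}$ be integers. There is a code of size at most $K$ in $\mathbb R^m$ that withstands $c_0h_K(m)$, where $c_0=2^{-29}$.*

### 2.4 Lower bound for contextual linear bandits

We now round a fractional allocation to blocks of integer dimension, without discarding any context.

**Lemma 4.** *Suppose that $K_x\le2^d$ for all $x$, and let $v$ be an allocation. There are a partition of $\mathcal X$ into sets $B$ and integers $m_B\ge1$ with $\sum_Bm_B\le d$ such that, for $K_B=\min_{x\in B}K_x$,*
$$K_B\le2^{8m_B}\qquad\text{and}\qquad\sum_{x\in B}h_{K_x}(v_x)\le144\,h_{K_B}(m_B).$$

*Proof.* Let $D_x$ be the least element of $\{1,2,4,\dots\}$ with $K_x\le2^{8D_x}$. If $D_x\ge2$, then $K_x>2^{4D_x}$. In all cases, therefore, $K_x\ge2^{D_x}$ and $D_x\le\max\{1,d/4\}$.

A context with $v_x\ge2D_x$ forms its own set, with $m_B=\lfloor v_x/2\rfloor\ge\max\{D_x,v_x/4\}$. Both conditions hold, since $h_{K_x}(v_x)\le4h_{K_x}(m_B)$.

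For each value $D$, go through the remaining contexts with $D_x=D$. Add them to a current set, and close the set as soon as its total allocation reaches $2D$. Every resulting set has total allocation less than $4D$, and at most one is left unclosed. Give each of them $m_B=D$, so that $K_B\le2^{8m_B}$. Since $\ln(eK_x)\le9D$, we have $\sum_{x\in B}h_{K_x}(v_x)\le36D^2$. The second condition follows from
$$h_{K_B}(D)\ge D\ln(2^D/D)\ge D^2(\ln2-1/e)\ge D^2/4.$$

The singletons from the first step and the closed sets satisfy $m_B\le\frac12\sum_{x\in B}v_x$, so they use at most $\lfloor d/2\rfloor$ dimensions. The unclosed sets use distinct powers of two, whose sum is at most $2\max_xD_x-1\le\max\{1,d/2\}$. The total is at most $d$. □

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Fix $d$, $T$, $g$ and $(K_x)$ with $2\le K_x\le2^d$, and let $v$ be any allocation. There are a feature mapping and a distribution of a time-invariant loss vector $\theta$ such that every algorithm satisfies*
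$$\mathbf E_\theta[R_T(x)]\ge c\,f_x(v_x)\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Take the partition of Lemma 4. On each set $B$, build a block from the code of Lemma 3 with parameters $(m_B,K_B)$. Use disjoint coordinates and independent vectors $\vartheta$ for different blocks, and set any unused coordinates to zero. With $c_1=\sqrt{c_0}/12$, choose
$$\varepsilon_x=c_1\min\Big\{1,\sqrt{h_{K_x}(v_x)/n_x}\Big\}.$$
For each block,
$$\sum_{x\in B}n_x\varepsilon_x^2\le c_1^2\sum_{x\in B}h_{K_x}(v_x)\le c_0h_{K_B}(m_B).$$
Thus (3) applies after conditioning on the vectors of the other blocks. Multiplying (3) by $g(x)\varepsilon_x$ and summing over $t$ gives $\mathbf E_\theta[R_T(x)]\ge n_x\varepsilon_x/4=c_1f_x(v_x)/4$. □

## 3 Matching upper bound

### 3.1 Algorithm

We assume that the features span $\mathbb R^d$, since otherwise we can work in their span. For $b>0$, define the negative Bose–Einstein entropy
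$$\psi_b(w)=\sum_i\left(w(i)\ln w(i)-\frac{1+bw(i)}b\ln\big(1+bw(i)\big)\right).$$
Its second derivative in coordinate $i$ is $1/(w(i)(1+bw(i)))$. It behaves like the negative Shannon entropy for $w(i)<1/b$, and like a scaled log-barrier for $w(i)>1/b$.

Each context maintains a parameter $b(x)\in[g(x),K_x]$ and a cumulative loss estimate $Z(x)\in\mathbb R^{K_x}$. They determine its learning rate and its distribution over arms:
$$\eta(x)=\frac1{16\,b(x)}\sqrt{\frac{g(x)h_{K_x}(b(x))}T},\qquad p_t(x)=\mathop{\arg\min}_{w\in\mathcal P(K_x)}\big\{\eta(x)\langle Z(x),w\rangle+\psi_{b(x)}(w)\big\}.\tag{5}$$
All entries of $p_t(x)$ are positive, because the derivative of $\psi_b$ tends to $-\infty$ at zero. We can therefore define
$$\begin{gathered}V_t=\sum_{x,i}g(x)p_t(x,i)\phi(x,i)\phi(x,i)^\top,\qquad\sigma_t(x,i)=\phi(x,i)^\top V_t^{-1}\phi(x,i),\\ \lambda_t(x)=g(x)\sum_ip_t(x,i)\sigma_t(x,i).\end{gathered}\tag{6}$$
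We call $\lambda_t(x)$ the *leverage* of context $x$.

Let $\hat y_t(x,i)=\ell_t\,\phi(x,i)^\top V_t^{-1}\phi(X_t,I_t)$, and let ${\rm clip}_\tau$ denote projection onto $[-\tau,\tau]$. Our loss estimate is
$$z_t(x,i)=\begin{cases}{\rm clip}_\tau(\hat y_t(x,i))-\sigma_t(x,i)/\tau&\text{if }\sigma_t(x,i)\le\tau,\\-1&\text{otherwise,}\end{cases}\qquad\tau=\frac1{8\eta(x)(1+b(x)p_t(x,i))}.\tag{7}$$
A context is *active* while $h_{K_x}(b(x))\le n_x$.

> **Algorithm 1** FTRL with context-wise leverage budgets
>
> Set $b(x)=g(x)$, $Z(x)=0$ and $\Lambda(x)=0$ for all $x$. For $t=1,\dots,T$:
>
> 1. Compute $p_t$, $\sigma_t$ and $\lambda_t$ from (5) and (6).
> 2. Observe $X_t$, draw $I_t\sim p_t(X_t)$, and observe $\ell_t$.
> 3. For every active $x$, add $\lambda_t(x)$ to $\Lambda(x)$, and then do one of the following.
>    - *Update:* if $\Lambda(x)\le Tb(x)$, add $z_t(x)$ to $Z(x)$.
>    - *Restart:* otherwise, set $b(x)\leftarrow\min\{2b(x),K_x\}$, $Z(x)\leftarrow0$ and $\Lambda(x)\leftarrow0$.

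An inactive context remains inactive and plays uniformly.

### 3.2 Regret upper bound

**Theorem 2.** *There is a universal constant $C$ such that, for every instance of the problem in Section 2.1, there is an allocation $v$ for which Algorithm 1 satisfies*
$$R_T(x)\le C f_x(v_x)\qquad\text{for all }x\in\mathcal X.$$

This theorem needs neither $K_x\le2^d$ nor any condition on $T$ or $\min_xg(x)$. Write $y_t(x,i)=\langle\theta_t,\phi(x,i)\rangle$, and let $\mathbf E_t$ denote expectation given $\theta_t$ and the first $t-1$ rounds. We use three lemmas. The first restates facts from Ito [2024, Lemma 7].

**Lemma 5.** *We have $g(x)p_t(x,i)\sigma_t(x,i)\le1$ and $\sum_x\lambda_t(x)=d$. Consequently, $\lambda_t(x)\le K_x$, and for every $b>0$,*
$$g(x)\sum_ip_t(x,i)\big(1+bp_t(x,i)\big)\sigma_t(x,i)\le\lambda_t(x)+b.\tag{8}$$

*Proof.* Evaluate both sides of $V_t\succeq g(x)p_t(x,i)\phi(x,i)\phi(x,i)^\top$ as quadratic forms at $V_t^{-1}\phi(x,i)$. This gives $\sigma_t(x,i)\ge g(x)p_t(x,i)\sigma_t(x,i)^2$, which is the first claim. The second is ${\rm tr}(V_t^{-1}V_t)=d$. For (8), apply the first claim to the terms containing $b$ and use $\sum_ip_t(x,i)=1$. □

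The second lemma is proved in Appendix A. We write $D_b$ for the Bregman divergence of $\psi_b$, and $\mathbf e_i$ for a standard basis vector.

**Lemma 6.** *Let $0<b\le K$. Then $\psi_b(\mathbf e_i)-\psi_b(\mathbf 1/K)\le2h_K(b)/b$. Moreover, suppose that $w\in\mathcal P(K)$ has positive entries and that $\eta>0$ and $z\in\mathbb R^K$ satisfy $\eta|z(i)|(1+bw(i))\le1/4$ for all $i$. Then, for all $w'\in\mathcal P(K)$,*
$$\langle z,w-w'\rangle-\frac1\eta D_b(w',w)\le2\eta\sum_iw(i)(1+bw(i))z(i)^2.$$

**Lemma 7.** *If $x$ is active in round $t$, then for every arm $i$, omitting the arguments $(x,i)$,*
$$\eta|z_t|(1+bp_t)\le\tfrac14,\qquad0\le y_t-\mathbf E_t[z_t]\le16\eta(1+bp_t)\sigma_t,\qquad\mathbf E_t[z_t^2]\le4\sigma_t.$$

*Proof.* Since $x$ is active, $\eta\le g(x)/(16b)$. As $b\ge g(x)$, this gives $\eta(1+b)\le1/8$ and hence $\tau\ge1$. In both cases of (7), we then have $|z_t|\le2\tau$, which is the first claim. The second claim is equivalent to $0\le y_t-\mathbf E_t[z_t]\le2\sigma_t/\tau$.

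Suppose that $\sigma_t\le\tau$. The definition of $V_t$ gives $\mathbf E_t[\hat y_t]=y_t$ and $\mathbf E_t[\hat y_t^2]\le\sigma_t$. Since $|u-{\rm clip}_\tau(u)|\le u^2/\tau$, clipping changes the mean by at most $\sigma_t/\tau$. This proves the second claim. Also, $\mathbf E_t[z_t^2]\le2\sigma_t+2\sigma_t^2/\tau^2\le4\sigma_t$.

If $\sigma_t>\tau$, then $0\le y_t-z_t\le2\le2\sigma_t/\tau$ and $z_t^2=1\le\sigma_t$. □

*Proof of Theorem 2.* Fix a context $x$ and an arm $i^*$. We omit $x$ from the notation and write $h=h_{K_x}$. Since $X_t$ is independent of $\theta_t$ and the past, the regret against $i^*$ equals
$$\mathbf E\Big[g\sum_{t=1}^T\langle y_t,p_t-\mathbf e_{i^*}\rangle\Big].\tag{9}$$

Let $b_0<\dots<b_{k^*}$ be the successive values of $b$, where $k^*$ is random. Call the rounds played with $b=b_k$ *stage $k$*, and let $\eta_k$ be the learning rate of this stage. Let $\mathcal U_k$ be its set of update rounds. Only the last stage can be inactive or empty. Whether $t\in\mathcal U_k$ is determined by the first $t-1$ rounds, because $\lambda_t$ is.

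*Update rounds.* The standard FTRL bound [Lattimore and Szepesvári, 2020, Theorem 28.5] states that iterates $w_1,w_2,\dots$ with regularizer $\psi_b/\eta$ satisfy
$$\sum_s\langle z_s,w_s-u\rangle\le\frac{\psi_b(u)-\psi_b(w_1)}\eta+\sum_s\Big(\langle z_s,w_s-w_{s+1}\rangle-\frac1\eta D_b(w_{s+1},w_s)\Big).$$
Each stage starts from the uniform distribution. By Lemma 6 and the first claim of Lemma 7, every active stage satisfies
$$\sum_{t\in\mathcal U_k}\langle z_t,p_t-\mathbf e_{i^*}\rangle\le\frac{2h(b_k)}{b_k\eta_k}+2\eta_k\sum_{t\in\mathcal U_k}\sum_ip_t(i)(1+b_kp_t(i))z_t(i)^2.\tag{10}$$
For $t\in\mathcal U_k$, the second claim of Lemma 7 and (8) give
$$g\langle y_t,p_t-\mathbf e_{i^*}\rangle\le g\,\mathbf E_t\langle z_t,p_t-\mathbf e_{i^*}\rangle+16\eta_k(\lambda_t+b_k).$$
We sum this inequality, take expectations and apply (10). The third claim of Lemma 7 and (8) bound the quadratic terms, and we obtain
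$$\mathbf E\Big[g\sum_k\sum_{t\in\mathcal U_k}\langle y_t,p_t-\mathbf e_{i^*}\rangle\Big]\le\mathbf E\Big[\sum_{k\text{ active}}\Big(\frac{2gh(b_k)}{b_k\eta_k}+24\eta_k\sum_{t\in\mathcal U_k}(\lambda_t+b_k)\Big)\Big].$$
The update rule ensures that $\sum_{t\in\mathcal U_k}(\lambda_t+b_k)\le2Tb_k$. By (5), the $k$-th summand is therefore at most $(32+3)\sqrt{n_xh(b_k)}=35f_x(b_k)$.

*Other rounds.* An active stage has at most one restart round. Its contribution to (9) is at most $2g\le2f_x(b_k)$, because $n_x\ge g$ and $h(b_k)\ge b_k\ge g$. An inactive stage contributes at most $2n_x=2f_x(b_k)$. Hence
$$R_T(x)\le37\,\mathbf E\Big[\sum_{k=0}^{k^*}f_x(b_k)\Big].$$

*Summing over stages.* A restart in stage $k$ implies that
$$b_k<\frac1T\sum_{t=1}^T\lambda_t\le K_x.\tag{11}$$
Thus, for $k<k^*$, we have $b_k=2^kg<K_x$ and $f_x(b_k)=\sqrt{n_xh(b_k)}$. Whenever $2b\le K_x$, (1) gives $h(b)\le\frac{1+\ln2}2h(2b)$. Summing a geometric series, we get $\sum_{k<k^*}f_x(b_k)\le13f_x(b_{k^*})$. Jensen's inequality then yields $R_T(x)\le518f_x(\mathbf E[b_{k^*}])$.

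Finally, put $v_x=\mathbf E[b_{k^*}]/3$, so that $R_T(x)\le1554f_x(v_x)$. By (11), $b_{k^*}\le g(x)+\frac2T\sum_t\lambda_t(x)$. Lemma 5 gives $\sum_xv_x\le(1+2d)/3\le d$, so $v$ is an allocation. □

**Remark 1.** Since $f_x$ is concave, Theorem 2 remains valid after averaging over a distribution of $\theta$. For $K_x\le2^d$, the two theorems therefore identify, up to a constant factor, the set of regret vectors that can be forced on all algorithms. With two arms per context, this set is the truncated ellipsoid
$$\Big\{r:\ 0\le r_x\le\min\{n_x,\sqrt{n_x}\},\ \ \sum_xr_x^2/n_x\le d\Big\}.$$

### 3.3 Minimax regret

Taking weighted sums in Theorems 1 and 2 gives the following.

**Corollary 1.** *Suppose that $2\le K_x\le2^d$ for all $x$. For every $g$, every $T$ and all weights $\omega_x\ge0$,*
$$\sup_\phi\ \inf_{\rm algorithm}\ \sup_{\rm environment}\ \sum_x\omega_xR_T(x)=\Theta\Big(\max_{v}\sum_x\omega_xf_x(v_x)\Big),$$
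*where the maximum is over allocations. The same holds if $\theta_t$ is required to be time-invariant. Algorithm 1 attains this rate for all weights simultaneously.*

Let $R^*$ denote the left-hand side for $\omega\equiv1$. Appendix C evaluates it in two cases.

**Corollary 2.** *Suppose that $2\le K_x\le2^d$ for all $x$.*

- *If $K_x=K$ for all $x$, the largest value of $R^*$ over distributions on $S$ contexts is $\Theta(\min\{T,\sqrt{TS\,h_K(d/S)}\})$. The uniform distribution attains this order.*
- *If $K_x\ge dg(x)$ and $T\ge d\ln^2(eK_x)$ for all $x$, then*
$$R^*=\Theta\big(\sqrt{dTH}\big),\qquad H=\sum_xg(x)\ln\frac{eK_x}{\max\{1,dg(x)\}}.$$

The quantity $S\,h_K(d/S)$ equals $d\ln(eK\min\{1,S/d\})$ for $d\le KS$, and $KS$ otherwise. Hence the rate of Ito [2024] cannot be improved as a function of $(d,K,S,T)$ when $K\le2^d$, $d\le KS$ and $T\ge d\ln(eK)$. The condition $2^d\le K^S$ is not needed.

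For individual distributions, his guarantee can be improved considerably. For $\alpha\in[1/2,1)$, $\beta=1-\alpha$ and learning rates $\eta(x)$, his Theorem 3 bounds the regret by a constant times
$$\frac T\beta\min\Big\{d\max_x\eta(x),\ d^\alpha\max_x\frac{\eta(x)}{g(x)^\beta}\Big\}+\frac{K^\beta-1}\alpha\sum_x\frac{g(x)}{\eta(x)},$$
plus an exploration term. By the AM–GM inequality and $K^\beta-1\ge\beta\ln K$, this expression is at least
$$2\sqrt{T\ln K\cdot\min\{d,G_\alpha\}},\qquad G_\alpha=d^\alpha\sum_xg(x)^\alpha\ge d^\alpha,\tag{12}$$
for every choice of learning rates.

The following examples compare $R^*$ with this guarantee. They make no claim about the actual regret of his algorithm. Both use $K=2$, for which $\min\{v,1\}\le h_2(v)\le2\min\{v,1\}$.

**Example 1 (one common context).** Let $d\ge3$. Give one context probability $1-1/d$, and divide the remaining mass equally among $S-1\ge d^{\ln d}$ contexts. By the Cauchy–Schwarz inequality, every allocation satisfies $\sum_xf_x(v_x)\le\sqrt{2T}+\sqrt{2d\cdot T/d}$. The allocation $v=g$ gives at least $\sqrt T$. Thus $R^*=\Theta(\sqrt T)$. On the other hand, $G_\alpha\ge\max\{d^{1-\beta},(S-1)^\beta\}\ge d/e$, as one sees by comparing $\beta$ with $1/\ln d$. So (12) is $\Omega(\sqrt{dT})$ for every tuning.

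**Example 2 (power law).** Let $g(x)\propto x^{-a}$ on $[S]$, where $1<a<2$, $S\ge d$ and $T\ge d^a$. Constants here may depend on $a$. Every allocation satisfies
$$\sum_xf_x(v_x)\le\sum_{x\le d}\sqrt{2n_x}+\sqrt{2d\sum_{x>d}n_x}=O\big(\sqrt{d^{2-a}T}\big).$$
The allocation $v_x=\mathbf 1[x\le d]$ attains this order, so $R^*=\Theta(\sqrt{d^{2-a}T})$. The first $d$ contexts give $G_\alpha=\Omega(d^{1-(a-1)\alpha})$. Together with $G_\alpha\ge d^\alpha$, this yields $G_\alpha=\Omega(d^{1/a})$. For every tuning, (12) therefore exceeds $R^*$ by a factor of $\Omega(d^{(a-1)^2/(2a)})$.

## 4 Conclusion

For a known distribution over finitely many contexts, each with at most $2^d$ arms, we characterized up to universal constants the context-wise regrets that can be forced by a choice of features and losses. They correspond to fractional allocations of the $d$ dimensions. Time-invariant losses already force them, and adversarial losses force nothing more.

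Three restrictions remain. Algorithm 1 uses $g$ to compute $V_t$ and its learning rates, and we have not shown that the same regrets are attainable when $g$ is unknown. The lower bound chooses the feature mapping, so it does not determine the regret of each individual mapping. Finally, the lower bound is not shown to match the upper bound when a context has more than $2^d$ arms.

## A Auxiliary bounds for the regularizer

*Proof of Lemma 6.* Direct computation gives
$$\psi_b(\mathbf e_i)-\psi_b(\mathbf 1/K)=\ln\frac{K+b}{1+b}+\frac Kb\ln\Big(1+\frac bK\Big)-\frac{\ln(1+b)}b\le\ln\frac{2eK}{\max\{1,b\}}\le\frac{2h_K(b)}b.$$

For the second claim, we maximize over $w'\in[0,\infty)^K$, one coordinate at a time. Write $w=w(i)$ and $\xi=\eta z(i)$. The summand of $\psi_b$ has derivative $u=\ln\frac w{1+bw}$ at $w$. Its convex conjugate is $F(u')=-\frac1b\ln(1-be^{u'})$ for $be^{u'}<1$.

Put $s=bw(1-e^{-\xi})$. Since $|\xi|\le1/4$, we have $|1-e^{-\xi}|\le\sqrt2|\xi|$. Together with $bw|\xi|\le1/4$, this gives $|s|\le1/2$. In particular, $1-be^{u-\xi}=(1+s)/(1+bw)>0$. After multiplication by $\eta$, the contribution of this coordinate is at most
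$$\begin{aligned}w\xi+F(u-\xi)-F(u)&=w\xi-\frac{\ln(1+s)}b\le w\xi+\frac{s^2-s}b\\&=w(e^{-\xi}-1+\xi)+bw^2(1-e^{-\xi})^2\le2w(1+bw)\xi^2.\end{aligned}$$
Summing over the coordinates and dividing by $\eta$ proves the claim. □

## B Omitted proof in Section 2

*Proof of Lemma 3.* Put $m'=\min\{m,K\}$, so that $h_K(m)=m'\ln(eK/m')$. The assumption gives $\ln K\le6m$. Codes of dimension less than $m$ are padded with zeros.

*Case 1: $m'<2^{11}$.* We have $h_K(m)\le\min\{K,7m^2\}\le2^{25}$. Hence $c_0h_K(m)\le1/16$, and Lemma 1 applies.

In the other cases, we find parameters for Lemma 2 such that
$$rq^2\le m,\qquad M^r\le K,\qquad r^2q^2\kappa\ge h_K(m)/3072.$$
This suffices because $80\cdot3072<2^{29}$.

*Case 2: $m'\ge2^{11}$ and $K\le m^2$.* Let $r=1$, let $q$ be the largest power of two with $32q^2\le m'$, and let $M=\min\{K,q^4\}$. Then $q\ge8$, $q^2>m'/128$ and $M\ge32q^2$. We have $K/(2q^2)\ge eK/m'$. Since $K\le m'^2$, we also have
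$$eK/m'\le em'\le128e\,q^2\le(q^2/2)^3.$$
Therefore
$$\kappa=\min\Big\{\ln\frac K{2q^2},\ \ln\frac{q^2}2\Big\}\ge\frac13\ln\frac{eK}{m'},$$
and $q^2\kappa\ge h_K(m)/384$.

*Case 3: $m\ge2^{11}$ and $K>m^2$.* Put $k=\min\{\ln K,m/8\}$. Then $k\ge2\ln m$ and $k\ge(\ln K)/48$. Let $q$ be the largest power of two with
$$q^2k\le4m\ln q.$$
The value $8$ satisfies this inequality, so $q\ge8$. Set $M=q^4$ and $r=\lfloor k/(4\ln q)\rfloor$. Then $rq^2\le m$ and $M^r\le e^k\le K$.

We have $q^2/\ln(q^2)\le2m/k\le m/\ln m$. Since $u/\ln u$ is increasing for $u\ge e$, this implies $q^2\le m$, and hence $4\ln q\le k$. Thus $r\ge1$ and $r\ge k/(8\ln q)$. The maximality of $q$ gives $q^2k>m\ln q$, so $rq^2\ge m/8$. Also, $\kappa=\ln(q^2/2)\ge\ln q$, so $r\kappa\ge k/8$. Therefore
$$r^2q^2\kappa\ge\frac{mk}{64}\ge\frac{m\ln K}{3072}\ge\frac{h_K(m)}{3072}.\qquad□$$

## C Omitted proof in Section 3

*Proof of Corollary 2.* By Corollary 1, it suffices to estimate $\max_v\sum_xf_x(v_x)$.

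For the first claim, the Cauchy–Schwarz inequality and the concavity and monotonicity of $h_K$ give
$$\sum_xf_x(v_x)\le\min\Big\{T,\sqrt{T\textstyle\sum_xh_K(v_x)}\Big\}\le\min\Big\{T,\sqrt{TS\,h_K(d/S)}\Big\}.$$
Equality holds when $g$ is uniform and $v_x=d/S$.

For the second claim, put $L_x=\ln(eK_x/\max\{1,dg(x)\})\ge1$, so that $H=\sum_xg(x)L_x\ge1$. Monotonicity and concavity give $h_{K_x}(v)\le(v+dg(x))L_x$ for all $v\ge0$. By the Cauchy–Schwarz inequality,
$$\sum_xf_x(v_x)\le\sum_x\sqrt{Tg(x)L_x\,(v_x+dg(x))}\le\sqrt{2dTH}.$$

Conversely, consider the allocation $v_x=dg(x)L_x/H$. Since $L_x\le e^{L_x-1}$, we have $v_x\le K_x$. Moreover,
$$h_{K_x}(v_x)\ge v_x(L_x-\ln L_x)\ge v_xL_x/2.$$
The assumption on $T$ gives $n_x\ge g(x)L_x\sqrt{dT}$. Hence $f_x(v_x)\ge g(x)L_x\sqrt{dT/(2H)}$, and summing over $x$ gives $\sum_xf_x(v_x)\ge\sqrt{dTH/2}$. □
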